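# On the Spectrum of Separation Exponents in Finite Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Gaussian location mixture with identity covariance whose $k_*\ge2$ means form a cluster of fixed shape and size $\Delta\to0$, fitted by mixtures with means in a fixed ball. Recovering the cluster to within a small fraction of its size takes order $\Delta^{-2\beta}$ samples. The inequalities of Nguyen, Le, Rinaldo and Ho give $\beta\le2k_*$. We determine all values that $\beta$ takes, over all shapes and dimensions, when sufficiently many components are fitted. They are exactly the rational numbers $\beta\ge4$ outside the intervals $(m,m+4/m)$, $m=4,6,8,\dots$. Each such value that is at least $8$ also occurs when the number of components is known. In the over-specified setting, fractional exponents appear already in the plane. For five means on an ellipse, a parabola or a hyperbola, the best power of $\Delta$ in the Hellinger–$W_2^2$ inequality over all mixing measures is $3$, $7/2$ or $4$, in place of $8$.

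## 1 Introduction

A probability measure $G$ on a ball $\Theta\subset\mathbb R^d$ defines the mixture density
$$p_G(y)=\int(2\pi)^{-d/2}e^{-\|y-\theta\|^2/2}\,dG(\theta).$$
Given a sample from $p_{G_*}$, where $G_*$ has $k_*$ atoms, one wants to estimate $G_*$ in a Wasserstein distance $W_\ell$. We write $\mathcal G_k$ for the probability measures on $\Theta$ with at most $k$ atoms, and $\mathcal G_\infty$ for all probability measures on $\Theta$.

**From densities to parameters.** The density can be estimated at the parametric rate in the Hellinger distance $d_H$ [5]. Rates for $G_*$ therefore follow from inequalities of the form
$$d_H(p_G,p_{G_*})\ge c\,\Delta^\alpha W_\ell^\ell(G,G_*),\qquad G\in\mathcal G_k,\tag{1}$$
where $\Delta$ is the order of the separation between the true atoms. For a single cluster, Nguyen, Le, Rinaldo and Ho [11] prove (1) with $(\alpha,\ell)=(2k_*-1,1)$ when $k=k_*$, and with $(\alpha,\ell)=(2k_*-2,2)$ when $k>k_*$. In both cases $\alpha+\ell=2k_*$. This sum determines the sample size at which the error bound falls below the separation.

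**The role of the shape.** We ask how far this sum can be lowered for a given cluster. A *shape* is a measure $\Gamma=\sum_{i=1}^{k_*}\pi_i\delta_{x_i}$ with $k_*\ge2$ distinct atoms and positive weights summing to one. Put $G_*=\sum_i\pi_i\delta_{\Delta x_i}$ and
$$\omega_k(\Delta,\varepsilon)=\inf\{d_H(p_G,p_{G_*}):G\in\mathcal G_k,\ W_1(G,G_*)\ge\varepsilon\Delta\}.$$
For each small fixed $\varepsilon$ we have $\omega_k\asymp\Delta^{\beta_k}$ (Proposition 1). We call $\beta_k=\beta_k(\Gamma)$ the *separation exponent* of the shape. Every inequality (1) must satisfy
$$\alpha+\ell\ge\beta_k.\tag{2}$$

The sharp exponents we know of in earlier work are integers. On the line, $\beta_{k_*}=2k_*-1$ and $\beta_\infty=2k_*$ follow from the moment arguments of [8, 15]. The worst-case exponent for estimating the order is found in [7], and bounds governed by cluster sizes are extended to sparse means in [12]. In group-action models at low signal-to-noise ratio, the exponent is the number of moments needed to identify the signal [1, 2].

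The closest work on the effect of shape is in super-resolution. Poon and Peyré [13] relate colliding sources to Hermite interpolation. Diab and Batenkov [4] relate the spectrum of the kernel matrix of a cluster to ranks of Vandermonde matrices, again with integer exponents.

**Contributions.** Define
$$\mathcal B=\{r\in\mathbb Q:r\ge4\}\setminus\bigcup_{m=4,6,8,\dots}\Big(m,\,m+\frac4m\Big)=\mathbb Q\cap\Big(\{4\}\cup[5,6]\cup[\tfrac{20}3,8]\cup[\tfrac{17}2,10]\cup\cdots\Big).$$

- *Exact-specified setting.* Every $r\in\mathcal B$ with $r\ge8$ equals $\beta_{k_*}(\Gamma)$ for some shape in some dimension (Theorem 1).
- *Over-specified setting.* The values of $\beta_\infty$, over all shapes and dimensions, form exactly the set $\mathcal B$ (Theorem 2). We have $\beta_k=\beta_\infty$ once $k$ exceeds an explicit threshold.
- *Planar clusters.* For an odd number $k_*\ge5$ of atoms on a nondegenerate conic, we find the best $\alpha$ in (1) for $\ell=2$ and large $k$ (Theorem 3 and Table 1).

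| | Ellipse | Parabola | Hyperbola | Bound of [11] |
|---|---|---|---|---|
| Odd $k_*\ge5$ | $k_*-2$ | $k_*-2+\frac2{k_*-1}$ | $k_*-1$ | $2k_*-2$ |
| $k_*=5$ | $3$ | $7/2$ | $4$ | $8$ |

*Table 1. The best $\alpha$ in $d_H\ge c\Delta^\alpha W_2^2$ over $\mathcal G_\infty$, compared with the known bound.*

## 2 Preliminaries

**Notation.** Let $X=\{x_1,\dots,x_{k_*}\}$. We write $\nu(f)=\int f\,d\nu$ and $|\nu|_j=\max_{|a|\le j}|\nu(x^a)|$. The homogeneous part of degree $j$ of a polynomial $f$ is $f_j$. A fitted measure $G$ is described by its image $Q$ under $\theta\mapsto\theta/\Delta$, so that $W_\ell(G,G_*)=\Delta W_\ell(Q,\Gamma)$. We abbreviate $d_H(p_G,p_{G_*})$ to $d_H$.

**Assumptions.** The set $\Theta$ is the closed ball of fixed radius $R$ about the origin. We take $0<\Delta\le\Delta_0$, where $\Delta_0\le1$ and $\Delta_0X\subset\Theta$. Constants may depend on $\Gamma,d,R,k$ and $\varepsilon$, but never on $\Delta$ or $G$.

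**Proposition 1.** *Let $k_*\le k\le\infty$. There are a rational number $\beta_k\le2k_*$ and $\varepsilon_0>0$ such that $\omega_k(\Delta,\varepsilon)\asymp\Delta^{\beta_k}$ for each fixed $\varepsilon\le\varepsilon_0$. The exponent is nondecreasing in $k$, and*
$$\beta_k=\beta_\infty\quad\text{for }k\ge\bar k:=\tbinom{d+2k_*}{d}+1.$$
*Moreover, for some $c,\kappa>0$,*
$$d_H\ge c\,\Delta^{\beta_k}\min\{1,W_1(G,G_*)/\Delta\}^\kappa,\qquad G\in\mathcal G_k.\tag{3}$$

Thus the limit (2) is attained by an inequality of Hölder type. The exponent also gives the sample complexity.

**Corollary 1.** *Fix a finite $k\ge k_*$ and $\varepsilon\le\varepsilon_0$.*

*(a) If $n\le c\Delta^{-2\beta_k}$, there is $G\in\mathcal G_k$ such that, under $G_*$ or under $G$, any given estimator has $W_1$ error at least $\varepsilon\Delta/2$ with probability at least $1/3$.*

*(b) If $n\ge C\Delta^{-2\beta_k}$, an estimator that uses only $k$ and $\Theta$ has $W_1$ error below $\varepsilon\Delta$ with probability at least $0.9$ under $G_*$.*

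We use three standard tools. The first is a moment comparison of the kind found in [2, 5, 11, 15]. The second describes mass at infinity in the truncated moment problem (see [6]). The third is conic duality. All results of this section are proved in Appendix A.1.

**Lemma 1.** *For every $j$ and every even $M\ge2$,*
$$\Delta^j|Q-\Gamma|_j\le C_jd_H,\qquad d_H\le C_M\Big(\Delta^M+\max_{i\le M}\Delta^i|Q-\Gamma|_i\Big).$$

**Lemma 2.** *Let $m\ge2$ be even, and let $Q_n$ be compactly supported probability measures with $|Q_n-\Gamma|_m\to0$.*

*(a) A subsequence converges in $W_1$ to some $Q$, and there is a finite measure $\mu$ on the unit sphere such that*
$$\Gamma(f)-Q(f)=\mu(f_m)\qquad\text{whenever }\deg f\le m.$$
*If $\int_{\|x\|>T}\|x\|^m\,dQ_n\to0$ for some $T$, one can take $\mu=0$.*

*(b) If $m\ge k_*$ and $X$ is the zero set of a nonnegative polynomial of degree at most $m$, then $Q=\Gamma$.*

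**Lemma 3.** *Let $X\subsetneq V\subset\mathbb R^d$. Suppose that every polynomial of degree at most $j$ that is nonnegative on $V$ and zero on $X$ vanishes on $V$.*

*(a) There is a finite set $Z\subset V$ with the following property. For every finitely supported signed measure $\nu$ on $V$, there is a signed measure $\nu'$ on $Z$ that is nonnegative off $X$, has total variation at most $C|\nu|_j$, and satisfies $|\nu+\nu'|_j=0$.*

*(b) We have $\beta_\infty\ge j+1$.*

*The hypothesis always holds when $j=3$ and $V$ is the affine hull of $X$.*

## 3 Exact-specified Setting

**Theorem 1.** *For every $r\in\mathcal B$ with $r\ge8$, there are a dimension $d$ and a shape $\Gamma$ in $\mathbb R^d$ such that $\beta_k(\Gamma)=r$ for all $k_*\le k\le\infty$.*

The proof, in Appendix A.2, is an explicit construction.

**Remark 1.** (1) For example, one of these shapes takes order $\Delta^{-35/2}$ samples to resolve, even when its number of components is known.

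(2) Suppose instead that the fitted atoms were confined to a ball of radius $C\Delta$. The admissible measures $Q$ would then form a fixed compact set. By Lemma 1, the exponent would be the least $j$ for which no admissible $Q$ has $|Q-\Gamma|_j=0$. Fractional exponents therefore come from fitted atoms far from the cluster, which the global bounds of [11] allow.

## 4 Over-specified Setting

### 4.1 Arbitrary Shapes

**Theorem 2.** *As $\Gamma$ ranges over all shapes in all dimensions, the set of values of $\beta_\infty(\Gamma)$ is exactly $\mathcal B$.*

The proof is in Appendix A.3.

**Remark 2.** The gaps in $\mathcal B$ give lower bounds for every shape. With $k\ge\bar k$, a cluster that cannot be resolved from order $\Delta^{-8}$ samples needs at least order $\Delta^{-10}$. One that cannot be resolved from order $\Delta^{-12}$ samples needs at least order $\Delta^{-40/3}$. Neither conclusion can be improved.

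### 4.2 Shapes on a Conic

**Theorem 3.** *Let $d=2$, let $k_*\ge5$ be odd, and let $X$ lie on a nondegenerate conic. Put*
$$r=\begin{cases}k_*&\text{for an ellipse},\\ k_*+\frac2{k_*-1}&\text{for a parabola},\\ k_*+1&\text{for a hyperbola}.\end{cases}$$
*Then $\beta_\infty=r$, and*
$$d_H(p_G,p_{G_*})\ge c\,\Delta^{r-2}W_2^2(G,G_*)\qquad\text{for all }G\in\mathcal G_\infty.\tag{4}$$
*The power $r-2$ cannot be lowered, even if $G$ is restricted to $\mathcal G_{\bar k}$.*

The proof is in Appendix A.4.

**Remark 3.** Five points with no three collinear lie on a unique nondegenerate conic. Theorem 3 therefore settles every such planar cluster, whatever its weights.

## 5 Proof Sketches

This section is an informal guide to the appendices.

By Lemma 1, an error in a moment of order $j$ costs $\Delta^j$ times its size. Give $Q$ an atom of mass $L^{-m}$ at distance $L$, where $1\ll L\ll1/\Delta$. This atom changes the moments of order $m$ by a constant and barely changes the lower ones. It can therefore hide a constant change in the rest of $Q$.

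Two costs limit this effect. First, for even $m$ and symmetrically placed atoms, the moments of order $m+2$ cost $\Delta^{m+2}L^2$. Second, a nonnegative quartic that vanishes on $X$ and has size $L^b$ at the remote atoms costs $\Delta^4L^{b-m}$. Balancing the two gives the exponent
$$m+\frac{2(4-b)}{m+2-b}.$$

For Theorem 1 we build a quartic with any prescribed rational growth $b\le2$, and a cluster on its zero set for which no other cost is larger. For the gaps in Theorem 2 we show that, whenever $\beta_\infty>m$, the cost corresponding to $b=2$ can be achieved. This gives $m+4/m$. On the parabola, $m=k_*$ is odd and there is one remote atom, in the direction opposite to the opening. Its costs are $\Delta^{m+1}L$ and $\Delta^4L^{2-m}$.

## 6 Discussion

The exponent that governs a cluster need not be a count of components or of moments. With enough fitted components, its possible values are exactly those in $\mathcal B$.

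Three questions are left open.

- We do not classify $\beta_{k_*}$. Its range is strictly different from $\mathcal B$, since two atoms on a line have $\beta_2=3$.
- For general shapes we determine the exponent in (3). We do not determine the best $\alpha$ in (1) with $\ell$ fixed, for which (2) is only a lower bound.
- The dimension in our construction depends on $r$, and we do not know which exponents occur in a given dimension $d\ge2$.

## Appendix A. Proofs

### A.1 Preliminary Results

*Proof of Lemma 1.* Let $h_a$ be the Hermite polynomial with $\int h_ap_G=G(\theta^a)$. Its second moment under $p_G$ is bounded uniformly over $\mathcal G_\infty$. By Cauchy–Schwarz,
$$\Delta^{|a|}|(Q-\Gamma)(x^a)|=\Big|\int h_a(p_G-p_{G_*})\Big|\le Cd_H.$$
Since $\Delta\le1$, the first bound follows.

For the second, $d_H^2\le\int(p_G-p_{G_*})^2/p_{G_*}$ and $1/p_{G_*}(y)\le Ce^{\|y\|^2/2+R\|y\|}$. The Gaussian kernel is a smooth function of $\theta\in\Theta$ with values in $L^2(e^{\|y\|^2/2+R\|y\|}dy)$. Taylor expansion at $\theta=0$ gives
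$$d_H\le C\sum_{i<M}\Delta^i|Q-\Gamma|_i+C\Delta^M(Q+\Gamma)(\|x\|^M).$$
As $\|x\|^M$ is a polynomial, the last integral is at most $C(1+|Q-\Gamma|_M)$. ∎

*Proof of Lemma 2.* (a) Compactify $\mathbb R^d$ by adding the sphere of directions. The measures $(1+\|x\|^2)^{m/2}Q_n$ have bounded mass, so a subsequence converges weakly. Write the limit as $(1+\|x\|^2)^{m/2}Q$ on $\mathbb R^d$ plus $\mu$ on the sphere.

For $\deg f\le m$, the function $f/(1+\|x\|^2)^{m/2}$ extends continuously, with boundary values $f_m$. This gives the identity. In the same way, $Q_n(\psi)\to Q(\psi)$ for every continuous $\psi$ of linear growth, which gives convergence in $W_1$. Under the tail condition, the limit puts no mass near the sphere.

(b) Let $f$ be the given polynomial. Then $f_m\ge0$ and $\Gamma(f)=0$, so $Q(f)=0$ and $Q$ is supported on $X$. Lagrange polynomials of degree $k_*-1<m$ identify its weights. ∎

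*Proof of Proposition 1.* Take $\varepsilon\le W_1(\delta_{x_1},\Gamma)$, so that the infimum defining $\omega_k$ is over a nonempty set. Let $\phi_k(\Delta,\varepsilon)$ be the infimum of $\max_{j\le2k_*}\Delta^j|Q-\Gamma|_j$ over the same set.

Apply Lemma 2(b) to the polynomial $\prod_i\|x-x_i\|^2$ used in [11]. It shows that $|Q-\Gamma|_{2k_*}$ is bounded away from zero when $W_1(Q,\Gamma)\ge\varepsilon$. Hence $\phi_k\ge c\Delta^{2k_*}$, and Lemma 1 gives $\omega_k\asymp\phi_k$.

Richter's theorem [14, Theorem 1.24] states that the integrals of $N$ integrable functions against a positive measure are reproduced by a positive measure with at most $N$ atoms in the same space. Apply it to the monomials of degree at most $2k_*$ and an optimal 1-Lipschitz function for $W_1(Q,\Gamma)$. This gives $\phi_k=\phi_\infty$ for $k\ge\bar k$, so we may assume that $k$ is finite.

We now use standard facts on semialgebraic functions [3, Chapter 2]. By the Tarski–Seidenberg theorem, $\phi_k$ is semialgebraic. A positive semialgebraic function of one variable is asymptotic at $0$ to a multiple of a rational power. Thus $\phi_k(\Delta,\varepsilon)\asymp\Delta^{\beta(\varepsilon)}$ with $\beta(\varepsilon)\le2k_*$ rational.

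The function $\phi_k$ also satisfies a nontrivial polynomial identity $\Pi(\Delta,\varepsilon,\phi_k)=0$. For all but finitely many $\varepsilon$, the polynomial $\Pi(\cdot,\varepsilon,\cdot)$ is nonzero, and two of its monomials must have the same order in $\Delta$. So $\beta(\varepsilon)$ takes finitely many values. Being monotone, it is constant on some interval $(0,\varepsilon_0]$. Monotonicity in $k$ follows from $\mathcal G_k\subset\mathcal G_{k+1}$.

Finally, $\inf_\Delta\Delta^{-\beta_k}\phi_k(\Delta,\varepsilon)$ is positive, nondecreasing and semialgebraic on $(0,\varepsilon_0]$. It is therefore at least $c\varepsilon^\kappa$, with $c$ independent of $\varepsilon$. Taking $\varepsilon=\min\{\varepsilon_0,W_1(Q,\Gamma)\}$ and using Lemma 1 gives (3). ∎

*Proof of Corollary 1.* For (a), choose $G$ with $W_1(G,G_*)\ge\varepsilon\Delta$ and $d_H\le2\omega_k$. The two sample laws are within $C\sqrt n\,d_H\le1/3$ in total variation, so Le Cam's two-point bound applies.

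For (b), [5, Theorem 1.2] provides an estimator in $\mathcal G_k$ whose Hellinger error is at most $C_{k,R}\sqrt{d/n}$ with probability $0.9$. This error is below $\omega_k$ when $n\ge C\Delta^{-2\beta_k}$. ∎

*Proof of Lemma 3.* (a) Let $E$ be the space of restrictions to $V$ of polynomials of degree at most $j$. Consider the convex cone in $E^*$ generated by $\delta_x$ for $x\in V$ and $-\delta_x$ for $x\in X$. By hypothesis it lies in no half-space, so it equals $E^*$. Represent each vector of a basis of $E^*$, and its negative, by finitely many generators. Nonnegative combinations of these representations give $\nu'$.

(b) Apply (a) to $\nu=\delta_x$ with $x\in V\setminus X$. For small $t>0$, the measure $Q=\Gamma+t(\delta_x+\nu')$ is a probability measure different from $\Gamma$, and $|Q-\Gamma|_j=0$. Lemma 1 gives $d_H\le C\Delta^{j+1}$.

For the last assertion, a nonnegative polynomial of degree at most $3$ on an affine space has degree at most $2$. Its zero set is then an affine subspace. ∎

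### A.2 Proof of Theorem 1

We treat every $r\in\mathcal B$. For $r<8$ the argument gives $\beta_\infty=r$, which is needed for Theorem 2.

*Step 1 – Even integers.* Let $r=m\ge4$ be even, and let $\Gamma$ be uniform on the $m$-th roots of unity in $\mathbb C=\mathbb R^2$. Rotation by $\pi/m$ preserves all moments of order below $m$, so $\beta_{k_*}\ge m$. The polynomial $(1-|\zeta|^2)^2+(\operatorname{Im}\zeta^{m/2})^2$ has degree $m$ and zero set $X$. Lemmas 1 and 2(b) give $\beta_\infty\le m$.

*Step 2 – Parameters.* From now on $m\ge4$ is even and $m+4/m\le r<m+2$. Put
$$\vartheta=\frac{m+2-r}{m-2}\in\Big(0,\frac2m\Big],\qquad b=m+2-\frac2\vartheta\le2.$$
Then
$$m=\vartheta b+(1-\vartheta)(m+2),\qquad r=4\vartheta+(1-\vartheta)(m+2).\tag{5}$$
Write $b=4p/q$, where $q\ge6$ is even and $p\le q/2$ is an integer of either sign or zero. Let $N$ be a positive multiple of $q$ with $N+p\ge2$, and put $K=(N+q)m/4$.

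For even $j\ge0$ let
$$\mathcal L_j=\operatorname{span}\{s^i:-Nj/2\le i\le qj/2\}.$$
Then $\mathcal L_j\mathcal L_{j'}\subset\mathcal L_{j+j'}$ and $\dim\mathcal L_m=2K+1$. A nonzero element of $\mathcal L_j$ has fewer than $\dim\mathcal L_j$ positive zeros, counted with multiplicity.

Fix points $1=s_0<s_1<\dots<s_K=2$, a three-point set $Y\subset(s_0,s_1)$, and points $y_i\in(s_{i-1},s_i)$ for $2\le i\le K$. Define two elements of $\mathcal L_2$:
$$\rho(s)=s^{-N}(1+s)^{N+p-2}(s-1)(2-s)=\sum_{i=-N}^p\rho_is^i,\qquad h(s)=\prod_{y\in Y}(s-y)^2=\sum_{i=0}^6h_is^i.$$
Note that $\rho_p=-1$ and $\rho_{-N}=-2$.

*Step 3 – The shape.* The ambient real space has coordinates $x=(w,z,v)$. Here $w_i\in\mathbb C$ for $-N\le i\le q$ with $i\ne0$, while $z\in\mathbb R$ and $v\in\mathbb R^3$. We set $w_0=1$. The coordinate $v$ serves only to control the number of fitted atoms. **When $m\in\{4,6\}$, delete $v$ and every condition involving it.**

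Let $P\ge0$ be the quartic obtained by summing the squared moduli of the residuals of the equations
$$\begin{gathered}w_iw_j=w_{i'}w_{j'}\quad(i+j=i'+j'),\qquad \operatorname{Im}w_{-N}=0,\qquad z^2=\sum_i\rho_i|w_i|^2,\\ v_1v_2=v_1v_3=v_2v_3=0,\qquad\|v\|^2=\sum_ih_i|w_i|^2.\end{gathered}\tag{6}$$
For $s>0$ and $t\ge0$, let $U_{s,t}$ be the uniform distribution on the finite set
$$O_{s,t}=\big\{x:\ w_i=\zeta^i\text{ for some }\zeta\text{ with }\zeta^{2N}=s^N,\ \ z^2=t,\ \ v\in\{\pm\sqrt{h(s)}\,\mathbf e_a:a=1,2,3\}\big\}.$$
The first equations in (6) force $w_i=w_1^i$ with $w_1\ne0$. For $s>0$ we have $\rho(s)\ge0$ exactly on $[1,2]$. Hence
$$V:=\{P=0\}=\bigcup_{1\le s\le2}O_{s,\rho(s)}.$$
On $V$ we have $|w_i|^2=s^i$. Every element of $\mathcal L_j$ is therefore the restriction to $V$ of a polynomial of degree at most $j$.

For $\psi\in\mathcal L_m$, let $\operatorname{top}(\psi)$ be the coefficient of $s^{qm/2}$. It equals the divided difference of $s^{Nm/2}\psi$ at any $2K+1$ distinct positive nodes. For $y\in Y$, use the nodes
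$$s_0<y<s_1<y_2<s_2<\dots<y_K<s_K.$$
The coefficients of this divided difference are positive at the $s_i$ and negative at the other nodes. Sum over $y\in Y$ and normalize, using $\operatorname{top}(1)=0$. We obtain $\tau>0$ and probability measures $\gamma$ and $\gamma'$, with supports $\{s_0,\dots,s_K\}$ and $Y\cup\{y_2,\dots,y_K\}$, such that
$$\gamma(\psi)-\gamma'(\psi)=\tau\operatorname{top}(\psi),\qquad\psi\in\mathcal L_m.\tag{7}$$
Such interlacing representations are classical for Chebyshev systems [9]. Our shape is
$$\Gamma=\int U_{s,\rho(s)}\,d\gamma(s).$$

*Step 4 – On $V$, moments of order at most $m$ identify $\Gamma$.* Let $Q$ be a probability measure on $V$ with $|Q-\Gamma|_m=0$. The function
$$s^{-Nm/2}(s-1)(2-s)\prod_{i=1}^{K-1}(s-s_i)^2\in\mathcal L_m$$
is nonnegative on $V$ and vanishes there exactly on $X$. So $Q$ is supported on $X$.

A single point of $X$ can be isolated by a product of four factors:

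- An element of $\mathcal L_{2\lceil m/4\rceil}$, a space of dimension at least $K+1$, selects $s$.
- An affine function selects $\zeta$. Indeed, the real and imaginary parts of $1,\zeta^{-1},\dots,\zeta^{-N}$ span all real functions on the $2N$-gon.
- An affine function selects the sign of $z$.
- For $m\ge8$, a quadratic $v_a(v_a\pm\sqrt{h(s_i)})$ selects $v$.

The total degree is at most $2\lceil m/4\rceil+2=m$ for $m=4,6$, and at most $2\lceil m/4\rceil+4\le m$ for $m\ge8$. Thus $Q=\Gamma$.

*Step 5 – Proof that $\beta_\infty\le r$.* Suppose that $\beta_\infty>r$. By Lemma 1 there are $\Delta_n\to0$ and measures $Q_n$ with $W_1(Q_n,\Gamma)\ge\varepsilon$ and $|Q_n-\Gamma|_j=o(\Delta_n^{r-j})$ for every $j$. In particular,
$$|Q_n-\Gamma|_m\to0,\qquad Q_n(P)=o(\Delta_n^{r-4}),\qquad Q_n(\|x\|^{m+2})=O(\Delta_n^{r-m-2}).$$
Lemma 5 in Appendix B gives $P(x)\ge c\|x\|^b$ for $\|x\|>T$. By Hölder's inequality and (5),
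$$\int_{\|x\|>T}\|x\|^m\,dQ_n\le C\,Q_n(P)^\vartheta\,Q_n(\|x\|^{m+2})^{1-\vartheta}\to0.$$
By Lemma 2(a), a subsequence converges in $W_1$ to a measure $Q$ with $|Q-\Gamma|_m=0$. Since $m\ge4$, we have $Q(P)=0$. Step 4 gives $Q=\Gamma$, a contradiction.

*Step 6 – A competing measure.* Let $L\to\infty$ and put $S=L^{2/q}$. Then
$$\rho(S)=O(L^{b/2}),\qquad\psi(S)=O(L^j)\ \ (\psi\in\mathcal L_j),\qquad L^{-m}\psi(S)\to\operatorname{top}(\psi)\ \ (\psi\in\mathcal L_m).$$

Vary the $K+2$ weights of $\gamma'$ and the $K-1$ positions $y_i$, keeping $Y$ fixed. This defines a smooth map into $\mathcal L_m^*$. Its derivative at $\gamma'$ is invertible, because a function annihilating its range has $3+2(K-1)=2K+1$ positive zeros. By (7) and the inverse function theorem, there are positive measures $\gamma_L\to\gamma'$ of this form with
$$\gamma_L(\psi)+\tau L^{-m}\psi(S)=\gamma(\psi),\qquad\psi\in\mathcal L_m.\tag{8}$$

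Let $J=2\lfloor m/4\rfloor$, so that $m/2-1\le J\le m/2$ and $\dim\mathcal L_J\le K+1$. The $K+2$ atoms of $\gamma_L$ have distinct limits, and their weights have positive limits. Solving a Vandermonde system gives a function $u$ on these atoms with
$$\gamma_L(u\psi)=\tau L^{-m}\rho(S)\psi(S)\quad(\psi\in\mathcal L_J),\qquad u=O(L^{J-m+b/2})=O(L^{(b-m)/2}).\tag{9}$$
The limiting atoms lie in $(1,2)$, where $\rho>0$, and $u\to0$. For large $L$ we may therefore define
$$Q=\int U_{s,\rho(s)+u(s)}\,d\gamma_L(s)+\tau L^{-m}U_{S,0}.$$
By (8) with $\psi=1$, this is a probability measure. Its support has radius $O(L)$, since $q\ge6$. It converges weakly to $\int U_{s,\rho(s)}\,d\gamma'\ne\Gamma$, so $W_1(Q,\Gamma)$ stays bounded away from zero.

For $m\ge8$, the set $O_{s,t}$ has $2N\cdot2\cdot6$ points. The factor $2$ drops out when $t=0$, and the factor $6$ drops out when $s\in Y$. Hence
$$k_*=2N[12(K-1)+6+6]=24NK,\qquad|\operatorname{supp}Q|=2N[12(K-1)+3\cdot2+6]=k_*.$$

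*Step 7 – Proof that the competitor costs $O(\Delta^r)$.* Let $j\le m$ be even, and let $f$ be a monomial of degree at most $j+1$. By Lemma 6 in Appendix B,
$$U_{s,t}(f)=\sum_{l=0}^{j/2}(t-\rho(s))^l\psi_l(s),\qquad\psi_l\in\mathcal L_{j-2l}.$$
The term $l=0$ cancels in $(Q-\Gamma)(f)$ by (8). Thus
$$(Q-\Gamma)(f)=\sum_{l=1}^{j/2}\Big[\gamma_L(u^l\psi_l)+\tau L^{-m}(-\rho(S))^l\psi_l(S)\Big].$$
By (9), the term $l=1$ vanishes if $j\le J+2$. Otherwise $j\ge J+4\ge m/2+3$, and this term is $O(L^{j-m+(b-4)/2})$. Terms with $l\ge2$ occur only when $j\ge4$, and each is
$$O(L^{b-m})+O(L^{j-m+l(b-4)/2})=O(L^{j-m+b-4}).$$

Now choose $\lambda=\Delta^{(r-m)/2}$ and $L=\lambda/\Delta$. Then $L\to\infty$ and $L=o(1/\Delta)$, so the corresponding $G$ is supported in $\Theta$ for small $\Delta$. By (5), $L^{b-4}=\lambda^{m-2}$. The two kinds of error therefore satisfy
$$\begin{aligned}\Delta^jL^{j-m+(b-4)/2}&=\Delta^m\lambda^{j-m/2-1}\le\Delta^m\lambda^2&&(j\ge m/2+3),\\ \Delta^jL^{j-m+b-4}&=\Delta^m\lambda^{j-2}\le\Delta^m\lambda^2&&(j\ge4).\end{aligned}$$
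This covers all orders up to $m+1$. In order $m+2$ we have $|Q-\Gamma|_{m+2}=O(L^2)$, and $\Delta^{m+2}L^2=\Delta^m\lambda^2$.

Lemma 1 now gives $d_H\le C\Delta^m\lambda^2=C\Delta^r$. Hence $\beta_\infty\ge r$, and $\beta_{k_*}\ge r$ when $m\ge8$. Step 5 and monotonicity in $k$ complete the proof. ∎

### A.3 Proof of Theorem 2

The next lemma turns mass at infinity into a competing measure. Its odd case is used for the parabola.

**Lemma 4.** *Let $m\ge4$. Put $e=2$ if $m$ is even and $e=1$ if $m$ is odd. Let $\Gamma'\ne\Gamma$ be a finitely supported probability measure. Let $\mu\ge0$ be a finitely supported measure on the unit sphere, symmetric if $m$ is even and supported at one point if $m$ is odd. Suppose that $X$ affinely spans $\mathbb R^d$ and that*
$$\Gamma(f)-\Gamma'(f)=\mu(f_m)\qquad\text{whenever }\deg f\le m.\tag{10}$$
*Then $\beta_\infty\ge m+\frac{2e}{m+e-2}$. The measures $Q$ that show this have support of radius $o(1/\Delta)$.*

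*Proof. Step 1 – Representing lower-order terms.* Let $\chi$ be a form of degree $e$ that equals $1$ on the support of $\mu$: either $\|x\|^2$ or a linear form. Let
$$I=\{j:3\le j\le m,\ j\equiv m\ (\mathrm{mod}\ e)\}.$$
For $j\in I$ define
$$A_j(f)=(\Gamma-\Gamma')(\chi^{(m-j)/e}f),\qquad B_j(f)=A_j\big((j+1)f-x\cdot\nabla f\big).$$
By (10), $A_j(f)=\mu(f_j)$ when $\deg f\le j$. Euler's identity gives $(j+1)f-x\cdot\nabla f=\sum_i(j+1-i)f_i$. Hence $B_j(f)=\mu(f_j)$ when $\deg f\le j+1$.

Put $T_j=B_j$ for $j\le m/2+1$, and $T_j=A_j$ otherwise. In the second case $j\ge(m+e)/2+1$. In particular, $T_m=\Gamma-\Gamma'$.

*Step 2 – A positive measure.* For large $L$, the functional $\Gamma-\frac12\sum_{j\in I}L^{j-m}T_j$ has the form
$$f\mapsto\sum_y\big[a_yf(y)+v_y\cdot\nabla f(y)\big],$$
where $y$ ranges over the support of $\Gamma+\Gamma'$. Here $a_y\to\frac12(\Gamma+\Gamma')(\{y\})>0$. Only the $B_j$ involve derivatives, so $v_y=O(L^{1-m/2})$. Define
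$$Q_0=\sum_ya_y\delta_{y+v_y/a_y}+\tfrac12L^{-m}\int\delta_{Lu}\,d\mu(u).$$
Let $f$ be a monomial of degree at most $m+e$. Taylor's formula, together with the symmetry of $\mu$ when $e=2$, gives
$$(Q_0-\Gamma)(f)=\tfrac12\sum_{j\in I}L^{j-m}\big[\mu(f_j)-T_j(f)\big]+\tfrac12L^e\mu(f_{m+e})+O(L^{2-m}).\tag{11}$$
In particular, $|Q_0-\Gamma|_3=O(L^{2-m})$.

Apply Lemma 3(a) with $j=3$, $V=\mathbb R^d$ and $\nu=\frac12(Q_0-\Gamma)$, and set
$$Q=\tfrac12(\Gamma+Q_0)+\nu'.$$
The correction $\nu'$ has fixed finite support and size $O(L^{2-m})$, and it is nonnegative off $X$. So $Q$ is a probability measure for large $L$, and $|Q-\Gamma|_3=0$. Its weak limit is $\frac34\Gamma+\frac14\Gamma'$, so $W_1(Q,\Gamma)$ stays bounded away from zero.

*Step 3 – The cost.* Choose $\lambda=\Delta^{2/(m+e-2)}$ and $L=\lambda/\Delta$. Then $L^{-2}=\lambda^{m+e-4}$, $L\to\infty$ and $L=o(1/\Delta)$. Fix $4\le i\le m+e$, and consider (11) for $\deg f\le i$.

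A term with $T_j=B_j$ vanishes unless $j\le i-2$. These terms, the remainder and $\nu'$ contribute at most a constant times
$$\Delta^iL^{i-m-2}=\Delta^m\lambda^{i+e-4}\le\Delta^m\lambda^e$$
to $\Delta^i|Q-\Gamma|_i$.

A term with $T_j=A_j$ vanishes unless $j\le i-1$, which forces $i\ge(m+e)/2+2$. Its contribution is at most a constant times
$$\Delta^iL^{i-m-1}=\Delta^m\lambda^{i-m+(m+e)/2-2}\le\Delta^m\lambda^e.$$

The remaining term occurs only for $i=m+e$, and $\Delta^{m+e}L^e=\Delta^m\lambda^e$. Since $m+e$ is even, Lemma 1 gives $d_H\le C\Delta^m\lambda^e$. ∎

*Proof of Theorem 2.* Every element of $\mathcal B$ occurs, by Appendix A.2. Conversely, $\beta_\infty$ is rational by Proposition 1 and at least $4$ by Lemma 3. It remains to exclude the gaps.

Suppose that $\beta_\infty>m$ for an even $m\ge4$. Lemma 1 gives measures $Q_n$ with $W_1(Q_n,\Gamma)\ge\varepsilon$ and $|Q_n-\Gamma|_m\to0$. Lemma 2(a) then gives $\Gamma'\ne\Gamma$ and $\mu$ satisfying (10).

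By Richter's theorem we may take both measures finitely supported. To keep $\Gamma'\ne\Gamma$, we also preserve the integral of one bounded function that distinguishes them. Since $m$ is even, we may symmetrize $\mu$.

Let $g$ be an affine function that vanishes on $X$. Applying (10) to $g^2(1+\|x\|^2)^{m/2-1}$ shows that $g$ vanishes on the support of $\Gamma'$, and that its linear part vanishes on the support of $\mu$. We may therefore work in the affine hull of $X$, with the origin moved to $x_1$. This changes each $|\cdot|_j$ by bounded factors and preserves the radius bound $o(1/\Delta)$.

Lemma 4 with $e=2$ gives $\beta_\infty\ge m+4/m$. ∎

### A.4 Proof of Theorem 3

Write $m=k_*$.

*Step 1 – The inequality.* Let $\mathcal V_1,\dots,\mathcal V_m$ be the Voronoi cells of $X$, and put
$$D(x)=\operatorname{dist}(x,X)^2(1+\|x\|)^{m-2}.$$
As in [11], move each point to its nearest atom and then correct the weights. This gives
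$$W_2^2(Q,\Gamma)\le C\,Q(D)+C\sum_i|Q(\mathcal V_i)-\pi_i|.$$
Let $E_i$ and $\Phi$ be the polynomials of Lemma 7 in Appendix B. By that lemma and Lemma 1,
$$|Q(\mathcal V_i)-\pi_i|\le|(Q-\Gamma)(E_i)|+C\,Q(D)\le C\Delta^{-m}d_H+C\,Q(D),$$
$$Q(D)\le C\,(Q-\Gamma)(\Phi)\le C\Delta^{-r}d_H.$$
Since $r\ge m$, this proves (4). It follows that $\beta_\infty\le r$.

*Step 2 – Sharpness for the ellipse.* A polynomial of degree at most $m-1$ restricts to a trigonometric polynomial of degree at most $m-1$. If it is nonnegative and has $m$ zeros, these zeros are multiple, so it vanishes identically. Lemma 3(b) gives $\beta_\infty\ge m$.

*Step 3 – Sharpness for the hyperbola.* In suitable affine coordinates the curve is $(t,1/t)$. A polynomial of degree at most $m$ that is nonnegative on the curve and zero on $X$ restricts to $c\,t^{-m}\prod_i(t-t_i)^2$. Since $m$ is odd, nonnegativity on both branches forces $c=0$. Lemma 3(b) gives $\beta_\infty\ge m+1$.

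*Step 4 – Sharpness for the parabola.* Parametrize the curve as $x(t)=a+ta'+t^2u$ with $\|u\|=1$. For $\deg f\le m$, the coefficient of $t^{2m}$ in $f(x(t))$ is $f_m(u)$.

Interlace the $m$ parameters of $X$ with $m+1$ new ones. The divided difference at these $2m+1$ nodes defines a signed measure $\nu$ on the parabola. It is positive at the new points, and $\nu(f)=f_m(u)$ for $\deg f\le m$.

For small $\tau>0$, the measure $\Gamma'=\Gamma+\tau\nu$ is a probability measure different from $\Gamma$. Since $m$ is odd, (10) holds with $\mu=\tau\delta_{-u}$. Lemma 4 with $e=1$ gives $\beta_\infty\ge m+2/(m-1)$.

In all three cases $\beta_{\bar k}=\beta_\infty=r$. The optimality of the power in (4) follows from (2). ∎

## Appendix B. Test Functions

### B.1 A Quartic with Prescribed Growth

We use the notation of Appendix A.2. The number $b$ plays the role of a Łojasiewicz exponent at infinity. Producing such exponents from chains of low-degree equations is a familiar idea in work on Łojasiewicz inequalities (see [10]).

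**Lemma 5.** *There are $c,T>0$ such that $P(x)\ge c\|x\|^b$ for $\|x\|>T$.*

*Proof.* Otherwise there is a sequence with $\|x\|\to\infty$ and $\eta:=\sqrt{P(x)}=o(\|x\|^{2p/q})$. In particular, $\eta=o(\|x\|)$. Let $W=\max_i|w_i|$. By (6), $z^2+\|v\|^2\le CW^2+2\eta$, so $W\asymp\|x\|$. Also by (6),
$$\eta\ge-\sum_{i=-N}^p\rho_i|w_i|^2.\tag{12}$$

Any limit point $\hat w$ of $w/W$ satisfies $\hat w_0=0$ and $\hat w_i^2=\hat w_{i-1}\hat w_{i+1}$ for $-N<i<q$. Hence $w_i=o(W)$ for $-N<i<q$. Along a subsequence, either $|w_{-N}|=W$ or $|w_q|=W$.

In the first case, (12) gives $\eta\ge(2-o(1))W^2$, a contradiction.

In the second case put $\xi=w_{q-1}/w_q$, so that $\xi\to0$. The equations $w_qw_{i-1}=w_{q-1}w_i$ hold up to an error $\eta$. Thus $w_{i-1}=\xi w_i+O(\eta/W)$, and
$$w_i=w_q\xi^{q-i}+O(\eta/W).$$
Taking $i=0$ shows that $w_q\xi^q\to1$. Therefore
$$|w_i|=(1+o(1))W^{i/q}+O(\eta/W).$$
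Since $p<q$, we have $\eta/W=o(W^{2p/q-1})=o(W^{p/q})$. The term $i=p$ therefore dominates (12), and $\eta\ge(1-o(1))W^{2p/q}$. This is again a contradiction. ∎

### B.2 Orbit Averages

**Lemma 6.** *Let $j$ be even and $\deg f\le j+1$. Then*
$$U_{s,t}(f)=\sum_{l=0}^{j/2}(t-\rho(s))^l\psi_l(s)\qquad\text{with }\psi_l\in\mathcal L_{j-2l}.$$

*Proof.* Under $U_{s,t}$, the variables $w$, $z$ and $v$ are independent.

Consider a monomial with $n_1$ factors among the $w_i$ and $n_2$ among the $\bar w_i$, and put $n=n_1+n_2$. It equals $\zeta^a\bar\zeta^{a'}$, where $-Nn_1\le a\le qn_1$ and $-Nn_2\le a'\le qn_2$. Its average is $s^{(a+a')/2}$ if $2N$ divides $a-a'$, and zero otherwise.

Suppose that $2N$ divides $a-a'$. Since $q$ divides $N$, both
$$\lceil a/q\rceil+\lceil a'/q\rceil\qquad\text{and}\qquad\lceil-a/N\rceil+\lceil-a'/N\rceil$$
are even integers, and both are at most $n$. Hence $-N\lfloor n/2\rfloor\le(a+a')/2\le q\lfloor n/2\rfloor$. The average thus lies in $\mathcal L_{2\lfloor n/2\rfloor}$.

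A monomial of degree $n$ in $v$ averages to zero if $n$ is odd, and to a multiple of $h^{n/2}\in\mathcal L_n$ if $n$ is even. Likewise, $z^n$ averages to zero or to $t^{n/2}$. It follows that $U_{s,t}(f)\in\sum_lt^l\mathcal L_{j-2l}$. Expanding $t=(t-\rho)+\rho$ and using $\rho\in\mathcal L_2$ completes the proof. ∎

### B.3 Test Functions on a Conic

We use the notation of Appendix A.4.

**Lemma 7.** *(a) There are polynomials $E_i$ of degree at most $m$ with $|E_i-\mathbf 1_{\mathcal V_i}|\le CD$ on $\mathbb R^2$.*

*(b) There is a polynomial $\Phi$ that vanishes on $X$ and satisfies $\Phi\ge cD$ for $\|x\|\le R/\Delta$. It is a sum of at most three terms $\Delta^af$, where $f$ does not depend on $\Delta$ and $a\ge\deg f-r$.*

*Proof.* Let $g=0$ be the equation of the conic. Pair off the $m-1$ points of $X\setminus\{x_i\}$, and let $c_i$ be the product of the equations of the resulting chords. Then $\deg c_i=(m-1)/2$. A chord meets the projective conic only at its two endpoints, so $c_i$ vanishes on that conic exactly at $X\setminus\{x_i\}$.

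(a) Multiply $c_i^2$ by an affine function chosen so that the product $E_i$ has value $1$ and gradient $0$ at $x_i$. This is the mass extractor of [11] with chords in place of distances. It vanishes to second order at the other atoms and has degree at most $m$, which gives the bound.

(b) Put
$$A=g^2(1+\|x\|^2)^{(m-3)/2}+\sum_ic_i^2\|x-x_i\|^2.$$
This polynomial has degree $m+1$ and zero set $X$, and it grows quadratically at each $x_i$. Its leading form is positive definite, because no chord meets the conic at infinity. Hence
$$A\ge c\operatorname{dist}(x,X)^2(1+\|x\|)^{m-1}.$$
For the hyperbola, take $\Phi=A$.

For the ellipse and the parabola, let $\ell_i$ be an affine equation of the tangent at $x_i$, chosen positive on the rest of the conic. At $x_i$, the gradient of $\prod_j\ell_j$ is parallel to $\nabla g(x_i)$. So there are constants $a_i$ such that
$$F=\prod_{i=1}^m\ell_i-g\sum_{i=1}^ma_ic_i$$
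vanishes to second order on $X$. The second term has degree at most $(m+3)/2<m$. For a large constant $M$, set
$$\Phi=F+M\Delta^{4-r}g^2+M\Delta^{m+1-r}A.$$

*Bounded region.* Near $x_i$ use coordinates $(t,g)$, where $t$ runs along the conic and vanishes at $x_i$. Then $F=at^2+O(|t|^3+|tg|+g^2)$ with $a>0$. Away from $X$, the polynomial $F$ is positive on the conic. On any fixed disc it follows that $F+Mg^2\ge c\operatorname{dist}(x,X)^2$ for large $M$.

Since $\Delta^{4-r}\ge1$, it remains to prove $\Phi\ge c\|x\|^m$ for $T\le\|x\|\le R/\Delta$, with $T$ independent of $M$. Throughout this region $F\ge-C\|x\|^m$.

*Ellipse.* Here $\Delta^{4-m}g^2\ge c\Delta^{4-m}\|x\|^4\ge c'\|x\|^m$. A large $M$ suffices.

*Parabola.* Use affine coordinates $x=(\xi,\eta)$ in which $g=\eta-\xi^2$. Outside a large disc, this changes the norm by bounded factors.

Suppose first that $|g|\le\|x\|/2$ and $\|x\|\to\infty$. Then $\xi=O(\|x\|^{1/2})$ and $\eta\sim\|x\|$. Each $\ell_i$ is a positive multiple of $\eta-2\xi_i\xi+\xi_i^2$, so $F\ge c\|x\|^m$.

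Suppose instead that $|g|>\|x\|/2$. Put $\vartheta=1/(m-1)$, so that
$$m=2\vartheta+(m+1)(1-\vartheta),\qquad r=4\vartheta+(m+1)(1-\vartheta).$$
The weighted arithmetic–geometric mean inequality gives
$$\|x\|^m=\big(\Delta^{4-r}\|x\|^2\big)^\vartheta\big(\Delta^{m+1-r}\|x\|^{m+1}\big)^{1-\vartheta}\le C\big(\Delta^{4-r}g^2+\Delta^{m+1-r}A\big).$$
Again a large $M$ suffices. ∎
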